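# A Note on $k$-Means Probabilistic Richness for Large Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show by construction that $k$-means with random initialization is probabilistically $k$-rich on every set of at least $k^{O(1)}$ objects. For each partition of such a set into $k$ clusters, whatever their sizes, there is a Euclidean distance under which every seeding leads to that partition.

## 1 Introduction

In terminology going back to Kleinberg [1], a clustering function is $k$-rich if a suitable choice of distances makes it return any prescribed partition into $k$ non-empty clusters. For randomized algorithms, Ackerman, Ben-David and Loker [2] ask for *probabilistic $k$-richness*.

**Property 1.** Given a partition $\Gamma$ of $\mathbf X$ into $k$ clusters and $\epsilon>0$, some distance function makes the algorithm return $\Gamma$ with probability greater than $1-\epsilon$.

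They attribute this property, without proof, to *$k$-means-random*. This algorithm picks $k$ distinct data points (seeds) uniformly at random as centers. It then alternately assigns points to their nearest centers and moves each center to the mean of its cluster.

Kłopotek [3] disputed their claim. There are finitely many seedings, so Property 1 requires all of them to succeed. He showed that some seeding fails when $k\ge4$ and $\Gamma$ consists of $k$ pairs on a line. That argument concerns collinear sets of $2k$ points. In [4] it is shown that $k$-means++ has Property 1, that $k$-means-random has a weakened version of it, and that well separated clusters do not give the full version. The obstacle is that centers do not travel between well separated clusters; see also [5].

We show that the negative result cannot be extended beyond sets of polynomial size.

**Theorem 1.** There is an absolute constant $c_0$ such that the following holds for $k\ge2$ and $n\ge k^{c_0}$. For every partition $\Gamma$ of $n$ objects into $k$ non-empty clusters, the objects can be placed at distinct points of $\mathbb R^{n-1}$ so that $k$-means returns $\Gamma$ from each of the $\binom nk$ seedings. No tie and no empty cluster occurs in these runs. In particular, $k$-means-random has Property 1 whenever $|\mathbf X|\ge k^{c_0}$.

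Thus, for each $k$, the claim of [2] is true for all but finitely many $n$. There is no condition on cluster sizes: all clusters but one may be pairs. We do not optimize $c_0$, and we do not decide the case of small sets in dimensions above one.

The idea is to build the largest cluster from groups of nearly orthogonal points whose means almost vanish. In the first step these groups pull the centers close to the origin. The centers wait there and then leave one at a time, each being handed a cluster that still lacks a center.

Steering $k$-means with auxiliary points is familiar from running time lower bounds [6, 7]. The tendency of high-dimensional points to remain in their current cluster, which we use to make centers wait, is studied in [8]. Section 2.3 adapts the standard random construction of scrambling families of orders [9].

*Proof of Theorem 1.* Section 2 defines a data set, a rule for ties in the first assignment, and a class of *admissible* clusterings, each with $k$ non-empty clusters. It also gives a tie-free perturbation whose runs are runs on the original data set obeying that rule. By Lemmas 1 and 2, every clustering in such a run is admissible. Without ties, the cost decreases strictly until a clustering reproduces itself. By Lemma 3 this clustering is $\Gamma$. Finally, $n$ points span at most $n-1$ affine dimensions. ∎

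**Lemma 1.** For every seeding, the first clustering is admissible.

*Proof.* See Section 3. ∎

**Lemma 2.** Every later clustering of the run is admissible.

*Proof.* See Section 4. ∎

**Lemma 3.** If a clustering of the run reproduces itself, it equals $\Gamma$.

*Proof.* See Section 5. ∎

## 2 The data set

### 2.1 Parameters

Let $\Gamma=\{A,B_1,\dots,B_{k-1}\}$, where $A$ is a largest cluster. Put $K=\lceil 2k^3\ln n\rceil$ and $Y=K^{c_1}$, and set

$$T=K^3,\quad \sigma=\frac1{2T+2},\quad \rho_0=K^{-2},\quad D=K^7,$$

$$I=Y^{11},\quad I'=Y^{13},\quad \Lambda=Y^{24},\quad \rho=Y^{35},\quad P=Y^{37},\quad L=Y^{38},$$

$$W=Y^{40},\quad M=Y^{116},\quad b=Y^{-80},\quad \kappa=K/\rho .$$

We write $u\lesssim v$ for $u\le K^{O(1)}v$, and $u=\tilde O(v)$ for $|u|\lesssim v$. We write $u\ll v$ or $u=o(v)$ for $|u|\lesssim Y^{-1/4}v$. Implied constants are absolute and independent of $c_1$.

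Choose the integer $c_1$ so large that each $o(1)$ term below is smaller than every power of $1/K$ with which it is compared. Then choose $c_0$ so large that $n\ge k^{c_0}$ makes $K/k$ large and gives $|A|\ge n/k\ge Y^{2000}$.

For a set $C$ of points, let $\Sigma_C$ be its sum, $\mu_C$ its mean, and $G(C)=|\Sigma_C|^2/|C|$. We omit $C$ when it is clear. A point chooses the cluster with the highest *score*

$$S(x,C)=2\langle x,\mu_C\rangle-|\mu_C|^2=\frac{2\langle x,\Sigma_C\rangle-G(C)}{|C|}.$$

### 2.2 Points

Take orthonormal vectors $e_0,\dots,e_{k-1},v_0,\dots,v_K$. Take unit vectors $f_1,\dots,f_{k-1}$ orthogonal to these, with $\langle f_i,f_j\rangle=-1/(k-1)$ for $i\ne j$. Put

$$E=e_1+\dots+e_{k-1},\qquad p=-\rho_0e_0-\rho E,\qquad \lambda(x)=\langle p,x\rangle .$$

Except for the anchors defined below, each point has a *private part* whose length is chosen so that

$$|x|^2=1+2\lambda(x)/M. \tag{1}$$

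**The clusters $B_j$.** We call these *rays*, and call $\langle x,e_j\rangle$ the *height* of $x\in B_j$. Let $y_j=0.9e_j+\varphi f_j$, where $\varphi>0$ is determined by (1). Thus $\varphi^2=0.19-o(1)$.

If $|B_j|=1$, put $B_j=\{2y_j\}$. If $|B_j|=2$, put $B_j=\{y_j,1.5y_j\}$. The points $2y_j$ and $1.5y_j$ are the *anchors*.

Otherwise call $B_j$ *large* if $|B_j|\ge W$. Put $h=W$ if it is large and $h=Y$ if not. Its first point is $y_j$. Its $i$-th point, for $i\ge2$, is $t_ie_j$ plus a private part in a new orthogonal direction, where

$$t_i=\max\bigl\{b,\ 0.9\min\{1,(h/i)^{1/4}\}\bigr\}.$$

The points with $i\le h$ form its *head*. For rays of every size, the multiples of $y_j$ in $B_j$ are its *hooks*.

Since $t_ii^{1/4}$ is non-decreasing,

$$t_1+\dots+t_i\le \tfrac43\, i\,t_i . \tag{2}$$

In a ray that is not large, all heights exceed $\kappa$ and their sum is $o(Y^{31})$.

**The cluster $A$.** A *block* of size $g$ and sum $a$ consists of $g$ points $x=a/g+u_x$. The private parts $u_x$ form a regular simplex centered at $0$ in a new orthogonal subspace. If $C$ contains $d$ points of the block, then

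$$\langle u_x,\Sigma_C\rangle=|u_x|^2\,\frac{g-d}{g-1}\quad(x\in C),\qquad \langle u_x,\Sigma_C\rangle=-|u_x|^2\,\frac{d}{g-1}\quad(x\notin C). \tag{3}$$

We always have $|u_x|^2=1+o(1)$. The private parts of those $d$ points therefore have a sum of squared length at most $2\min(d,g-d)$.

The cluster $A$ consists of the following blocks.

* The *fans* $F_1,\dots,F_K$. Fan $F_q$ has size $M$ and sum $P_qv_q+p$, where $P_q\in[P,P+1]$.
* The *tail* blocks $R_T,\dots,R_L$. The union $R_{\le i}=R_T\cup\dots\cup R_i$ has size $N_i=\Lambda i^2+i^3$ and sum $\sigma(i+1)e_0-\kappa E$. For $i=I+j$ with $1\le j<k$, this sum has the additional term $\varepsilon_jf_j$, where
$$2\varphi\varepsilon_j=\sigma^2(i+1)^2/N_i+1.3\,bN_i\lesssim Y^{-24}. \tag{4}$$
* The *bulk* $F_0$, containing all remaining points. Its sum is $P_0v_0$, where $P_0\in[1,2]$.

Write $g_l=|R_l|$. We call $R_T$ the *cap*. Its points have $e_0$-coordinate $1/(2g_T)$, about twice that of $R_{T+1}$. For $l>T$ the coordinate is $\sigma/g_l$, and

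$$g_l=\Lambda(2l-1)+3l^2-3l+1.$$

Note that $Y^{24}\le g_l\le4Y^{76}$ and $N_L\le2Y^{114}\ll M$. Direct expansion gives

$$(i+1)g_i-2N_i=\Lambda(i-1)+i^3-2i+1\ge g_i/3\qquad(i>T), \tag{5}$$

$$2N_i-(i+1)g_{i-1}\ge\Lambda(i+3)-i^3\ge g_{i-1}/3\qquad(I\le i\le3I). \tag{6}$$

### 2.3 Ties

All inner products are affine in $P_0^2,\dots,P_K^2$. Choose these numbers outside the finitely many proper hyperplanes on which two scores coincide.

Increasing $P_q$ increases the inner products between distinct points of $F_q$ and changes no other inner product. Hence, if one cluster contains at least two points of $F_q$ and another contains at most one, no point outside $F_q$ is tied between them.

The first assignment has many ties, which we break as follows. Put $\chi(x)=q$ for points of the fan $F_q$, and $\chi(x)=0$ for all other points. Choose independent uniform numbers $\Omega_{qr}=\Omega_{rq}$ and $\omega_q(s)$ in $[0,1]$. A point of class $q$ prefers, among tied seeds $s$, the one with the lexicographically largest pair $(\Omega_{q,\chi(s)},\omega_q(s))$.

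Fix a set of at most $k$ points and a member $s$. Each fan disjoint from the set ranks $s$ first with probability at least $k^{-2}$, independently of the other such fans. Since $n^k\exp(-(K-k)/k^2)<1$, we can fix the numbers so that:

> **(F)** For every set of at most $k$ points and every member $s$, some fan disjoint from the set ranks $s$ first in it.

This rule can be enforced by distances. For small $\eta>0$, each row of the symmetric matrix

$$\pi(x,s)=\Omega_{\chi(x),\chi(s)}+\eta\bigl(\omega_{\chi(x)}(s)+\omega_{\chi(s)}(x)\bigr)$$

realizes the required order. Replace its diagonal by a constant large enough to make it positive definite, and add a small multiple of it to the Gram matrix. All strict comparisons survive, and ties in the first assignment are resolved as required. A still smaller generic perturbation removes all remaining ties.

From now on we work with the unperturbed points and this rule.

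### 2.4 Admissible clusterings

Fix a seeding. The *body* of a block is its set of non-seed points. A tail block is *special* if it is the cap, is one of $R_{I+1},\dots,R_{I+k}$, or contains a seed. Otherwise it is *ordinary*. A *stray* is a bulk point, a fan point, or a ray point of height below $\kappa/2$. For a cluster, $z$ denotes the sum of the $e_0$-coordinates of its tail points.

In an admissible clustering there are $k$ non-empty clusters and no body is split. The *core* is the cluster containing the body of the bulk. Every other cluster is of one of the following kinds.

**Dock.** It consists of $r\ge1$ fan bodies, at most one stray, some tail points, and at most $2W$ further ray points, each of height at least $\kappa/2$, with total height at most $Y^{31}$.

At most one dock is designated *active*. It contains the cap's body or has $z\ge Y^2$. The other docks are *idle*. They contain no ordinary block, and they do not contain the cap's body unless there is an active dock with $z\ge Y^2$.

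**Runner.** For some $I<i\le L$, it consists of the bodies of $R_T,\dots,R_i$, the bodies of some of $R_{i+1},\dots,R_{i+D}$, some seeds from these same blocks, and at most one stray. In addition:

* If $i<L$, it wholly contains each block of index at most $2I'$ that it meets.
* If $i<I'/2$, its tail points form exactly $R_{\le i}$.
* Every $B_j$ with $I+j>i$ has an owner.

**Owner of $B_j$.** It has the form $J\cup U\cup Z$. Here $J\subseteq B_j$, the set $U$ is empty or equals $R_{\le i}$ with $i<I+k$, and $Z$ consists of at most one stray outside $B_j$. If $|B_j|\le2$, then $J$ contains the anchor. Otherwise $J$ contains the hook, and it contains the head unless $|J|\le2$.

**Provisional owner of a large $B_j$.** This occurs only in the first two clusterings. Its part $J$ in $B_j$ agrees, apart from seeds and the hook, with a set of highest points of $B_j$ that includes the head. In the first clustering, the rest consists of one or more fan bodies, hooks, and points of special blocks. In the second, the rest consists of $\tilde O(Y^{76})$ tail points.

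Finally, each ray has at most one owner, provisional or not, and at most one cluster is *busy*. The busy clusters are active docks, runners, and owners with $U\ne\emptyset$.

The figure shows a runner along the $e_0$-axis. Brackets delimit clusters and asterisks mark centers.

```
 bulk   R_L  ...  R_(i+1)     R_i   ...        ...   R_T
[ * ---- 0 -- ... -- 0 ]----[ 0 --- ... -- * -- ... -- 0 ]
          core                          runner
```

## 3 Proof of Lemma 1

By (1), a non-anchor seed $s$ gives $x$ the score

$$2\langle x,s\rangle-2\lambda(s)/M-1 .$$

There are at most $k-1$ anchors, so such a seed exists. Its score is always above $-2$. An anchor gives a score below $-2$ to every point outside its ray, and $1.5y_j$ gives $y_j$ a score of $0.75-o(1)$. Thus the cluster of an anchor is an owner with $U=Z=\emptyset$.

Among the other seeds, $\lambda$ is negative on rays and on the tail outside the cap, and zero on the bulk. It equals $|p|^2/M\lesssim Y^{-46}$ on fans, and is $\gtrsim Y^{-24}$ on the cap. Let $s_0$ minimize $\lambda$, with ties broken by the order of class $0$.

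All points of a body have equal scores and the same tie order, so no body is split.

### 3.1 Case of bulk and fan points

A non-seed bulk point has inner product $O(1/|F_0|)$, negative, with bulk seeds, and zero with all other seeds. Since $1/|F_0|\ll|p|^2/M^2$, it chooses $s_0$. So the cluster of $s_0$ is the core.

A fan without seeds has score exactly $-1$ at every non-anchor seed. By (F), every such seed receives a fan.

### 3.2 Case of ray points

Let $x\in B_j$ have height $t$ and be neither a seed nor a hook. Its only non-zero inner products with seeds outside $B_j$ are $-t\rho/M$ for fan seeds and the smaller value $-t\kappa/g_T$ for cap seeds. These reinforce the order given by $\lambda$.

Hence $x$ chooses either $s_0$ or the highest seed of $B_j$, with ties broken by the order of class $0$. If these seeds differ, its preference for the latter increases with $t$.

A non-core cluster receiving such points from a large ray therefore receives all of them above some height. It is a provisional owner, because Section 3.3 shows that it receives no ordinary block. All remaining non-core clusters of non-anchor seeds have the composition of a dock. The hooks may go anywhere.

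### 3.3 Case of tail points

Suppose no seed lies in the tail. Then ordinary blocks choose $s_0$, since their only non-zero inner products with seeds are negative ones with fan seeds. If a dock receives the cap, we designate it active.

Otherwise let $s_1$ be the tail seed with the largest $e_0$-coordinate, with ties broken as before. Every ordinary block prefers $s_1$ to the other tail seeds. This needs checking only when $s_1$ is a cap seed and its competitor is not. Then its advantage in inner product is $\gtrsim Y^{-100}$ and its disadvantage in $\lambda/M$ is $\lesssim Y^{-140}$. So each ordinary block chooses $s_0$ or $s_1$.

If $s_1$ is not in the cap, the cap chooses $s_1$. Indeed, their inner product is $\gtrsim Y^{-100}$, while each non-tail seed scores at most $-1+\tilde O(Y^{-140})$.

If $s_1$ is in the cap, it receives every ordinary block with $l\le Y^3$. Here the inner product is $\gtrsim Y^{-48}$, while $|\lambda|/M\lesssim Y^{-81}$ for all seeds. Its cluster then has $z\ge Y^2$.

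In both situations we designate the cluster of $s_1$ active, unless it is the core. If it is the core and a dock receives the cap's body, we designate that dock active. The lemma follows. ∎

## 4 Proof of Lemma 2

Assume the current clustering is admissible. Let the core contain $w_j$ points of $B_j$, and put

$$\beta_j=\frac{b\,w_j}{|A|+\sum_l w_l},\qquad \beta=\sum_j\beta_je_j .$$

Since $w_j\le|A|$, we have $\beta_j\le b/2$, $\sum_j\beta_j\le b$ and $|\beta|\le b/2$.

The center of the core is within $Y^{-400}$ of $\beta$. Indeed, the core has $|A|+\sum w_l-\tilde O(M)$ points. The heights exceed $b$ by $O(kW^{1/4}|A|^{3/4})$ in total. All other contributions to its sum have length $O(\sqrt n)+\tilde O(M)$.

Consequently the core gives a score of at least $-b^2/3$ to every point outside the cap, and at most $O(Y^{-400})$ to every point of $A$.

Say that $C$ *rejects* $x$ if it gives $x$ a lower score than the core does. We repeatedly use the following criterion.

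> **(R)** If $|\mu_C|\ge b$ and $\langle x,\Sigma_C\rangle\le G(C)/4$, then $C$ rejects the non-cap point $x$. If also $\langle E,\mu_C\rangle\ge b$, the criterion applies to a cap point $x$, with $x+\kappa E/g_T$ in the inner product.

The first statement holds because the score is at most $-b^2/2$. For the second, the omitted term penalizes $C$ at least as much as the core, up to $O(Y^{-400})$.

We now estimate the scores of each kind of cluster. All estimates concern the current clustering.

### 4.1 Case of a dock

The definition and (3) give

$$|C|=(1+o(1))rM,\qquad |\Sigma|^2=(1+o(1))(rP^2+z^2),$$

$$\langle e_j,\Sigma\rangle\le-\rho/2\quad(j\ge1),\qquad |\langle p,\Sigma\rangle|\lesssim\rho^2 .$$

Thus $|\mu|\gg b$ and $G\gtrsim Y^{-42}$.

A ray point that is outside $C$, or has height at least $\kappa/2$, satisfies $\langle x,\Sigma\rangle<0$. For a non-hook outsider the private part contributes nothing. In the remaining cases it contributes $O(1)$, while the height contributes at most $-K/4$. A bulk or fan point outside $C$ has $\langle x,\Sigma\rangle\lesssim\rho^2/M=Y^{-46}$. All these points are rejected.

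A point of a fan body in $C$ has $\langle x,\Sigma\rangle=(1+o(1))P^2/M$. If $z\le Y^{35}$, its score is $\gtrsim P^2/M^2$ and it stays. If $z\ge\sigma L/2$, it is rejected.

For $x$ in the body of $R_l$ with $l>T$,

$$g_l\langle x,\Sigma\rangle=\begin{cases}\sigma\bigl(z-(1+o(1))r\rho_0\bigr)&\text{if }R_l\text{ is ordinary},\\ \sigma z+O(k)&\text{in every case}.\end{cases} \tag{7}$$

For $x$ in the cap's body,

$$g_TM\,S(x,C)=2(k-1)K-\rho_0+(1+o(1))z/r+\theta+o(1). \tag{8}$$

Here $\theta=O(k)$ comes from (3). It is non-negative if $x\in C$ and non-positive otherwise.

An idle dock has $z\le1$. Therefore

$$S(x,C)\le\tilde O\bigl(1/(g_lM)\bigr)-b^2\ \text{ on the body of }R_l,\qquad S(x,C)\lesssim1/M\ \text{ on tail seeds}. \tag{9}$$

Without the cap's body it has $z\le3k\sigma<\rho_0/2$, so by (7) it rejects all ordinary blocks. With the cap's body it still rejects those with $g_l\ge Y^{43}$.

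### 4.2 Case of a provisional owner

Let $H$ be the total height of $J$. The definition gives

$$|J|\ge W/2,\qquad H\ge\tfrac12W^{1/4}|J|^{3/4},\qquad H\ge b|J|+W/2 .$$

Also $\Sigma=He_j+o(H)$, because $P,\rho,L,\sqrt{|J|}\ll H$. Since $b(|C|-|J|)\ll W$ and $\rho\ll W$, both $\mu_j:=\langle e_j,\mu\rangle$ and $\langle E,\mu\rangle$ are at least $b$.

Every head point has score at least $\mu_j(1.8-\mu_j-o(1))\ge1.7b$. The core gives at most $0.91b$, so the whole head chooses $C$.

**First clustering.** Here $G\gtrsim\min(W,W^2/M)=Y^{-36}$. As in Section 4.1, each non-tail point outside $B_j$ has $\langle x,\Sigma\rangle\lesssim Y^{-42}$. All of them, including the fans in $C$, are rejected.

We have $z\le1$. The bounds (9) hold, and (8) holds as an upper bound. Without the cap's body, $C$ rejects all ordinary blocks. With it, $C$ can attract only those with $g_l\lesssim Y^{36}$, which contain $\tilde O(Y^{48})$ points in total. The special blocks contain $\tilde O(Y^{76})$ points.

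A non-seed, non-hook point of $B_j$ of height $t$ chooses between $C$ and the core $C_0$. The difference of its scores is

$$2t\langle e_j,\mu_C-\mu_{C_0}\rangle+\text{const}+\begin{cases}2|u|^2/|C|&\text{if it lies in }C,\\-2|u|^2/|C_0|&\text{if it lies in }C_0,\end{cases}$$

where $|u|^2=1-t^2-2\rho t/M$. Since $\mu_j\ge2\beta_j$ and $\mu_j|C|\ge W/3$, this increases with $t$ in both cases. The points in $C$ are higher and have the larger last term. So the highest points choose $C$, which is again a provisional owner.

**Second clustering.** Now $G\gtrsim\min(W,W^2/Y^{76})=Y^4$. The preceding step also gives $z\lesssim Y^{12}$, so every point outside $B_j$ has inner product at most $O(1)$ with $\Sigma$, also in the form used in (R) for cap points. All such points are rejected. Thus $C$ becomes an owner with $U=Z=\emptyset$.

### 4.3 Case of the active dock

By (8), the cap's body chooses the active dock $C$. If $C$ already contains it, then $z/r\ge0.4/K$, while competing docks and first provisional owners have $z\le3k\sigma$. Otherwise $z\ge Y^2$, while those competitors have $z\le1$.

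We have $G\lesssim Y^{-42}+z^2/M$. By (7), every ordinary block with $g_l\le10zY^{41}$ has score $\gtrsim z/(g_lM)$ at $C$. It chooses $C$, because either the other non-core clusters reject it, or $z\ge Y^2$ and (9) applies. In particular, no idle dock acquires an ordinary block.

If $z<Y^{35}$, these blocks include all ordinary blocks with $l\le Yz$. So $z$ increases, and $C$ keeps its fans.

If $z\ge Y^{35}$, the same estimate applies to all tail bodies. The next value of $z$ is at least $\sigma L/2$. The cluster either remains an active dock or loses all its fan bodies and becomes a runner with $i=L$. By Section 4.1, the latter happens at most one step later.

### 4.4 Case of the runner

Write $m=|C|\ll M$. We have $|\mu|\gtrsim Y^{-76}\gg b$ and $G\gtrsim Y^{-38}$. The cap ensures that $\langle e_j,\Sigma\rangle\le-\kappa/3$ for all $j\ge1$.

Bulk and fan points outside $C$ have $\langle x,\Sigma\rangle\lesssim1/M$. Ray points outside $C$ have $\langle x,\Sigma\rangle<0$, except for the hooks of $B_j$ when $i=I+j$. (Seeds missing when $i=L$ change the $f$-components by only $o(\kappa)$.) Apart from those hooks, all non-tail outsiders are therefore rejected.

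#### 4.4.1 Case $i\ge I'/2$

For a body point of $R_l$, the best competing score is $-|\beta|^2+\tilde O(1/(g_lM))$, by (9). For the cap it is at most this value. Thus the body of $R_l$, for $l>T$, chooses $C$ exactly when

$$\frac{2\sigma z+O(k)}{g_l}>G-m|\beta|^2. \tag{10}$$

The definition of a runner gives

$$m=(1+\tilde O(1/i))N_i,\qquad z=(1+\tilde O(1/i))\sigma i,\qquad |\Sigma|^2=z^2+O(k).$$

Put $\delta=\min(1,i/\Lambda)$. Then $1/i\ll\delta$, and $m|\beta|^2/G\lesssim b^2(\Lambda i+i^2)^2\ll\delta$. Hence (10) reads

$$g_l<\gamma\Bigl(1+O\bigl(k/(\sigma^2i)\bigr)\Bigr),\qquad \gamma=(1+o(\delta))(2\Lambda i+2i^2),$$

where $\gamma$ does not depend on $l$.

Since $g_i\ge(1+\delta/5)(2\Lambda i+2i^2)$, all blocks with $l\ge i$ are rejected. The bodies with $l\le i/2+1$ stay, including that of the cap, whose coordinate is largest. Since $g_{l+1}/g_l\ge1+1/(2l)$ for $l>T$, the error term leaves only $O(k/\sigma^2)\le D$ indices undecided. The new cluster therefore has the required form with an index in $[i/2,i)$.

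If $i=L$, each seed in a block with $l\le2I'$ has $\langle x,\Sigma\rangle\gtrsim Y$, because $g_l\lesssim Y^{37}$. By (9) it joins $C$. Those blocks are now whole, and they move as wholes afterwards.

No tail seed enters without its body. If its body is outside $C$, then $l>i$ and it is rejected. If its body is inside, (3) shows that it can enter only when its $e_0$-coordinate times $z$ exceeds $1/2$. In that case the body stays.

Finally, if $i\le I'$, all blocks in $C$ are whole, and the $O(k)$ term in (10) is $o(1)$. At most one index is then undecided, so the new tail part is an exact initial union of blocks. The index falls by at most a factor of two per step, so this holds by the time it drops below $I'/2$.

#### 4.4.2 Case $i<I'/2$

Now $C$ is $R_{\le i}$ together with at most one stray, and $m\lesssim Y^{50}$. For $x\in R_l$ with $l>T$,

$$m^2S(x,C)=\sigma^2(i+1)\bigl(2N_i/g_l-i-1\bigr)+O(1).$$

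The cap scores higher still. The best competing score, multiplied by $m^2$, is $o(1)$.

By (5), all blocks with $l\ge i$ are rejected. Those with $l\le i/2+1$ stay. For $l\le i$, consecutive values of the main term differ by $\gtrsim i$, so the blocks that stay form an initial union. If $i\le3I$, then (6) shows that exactly $R_i$ is lost. The runner therefore visits $i=I+k-1,I+k-2,\dots$ without skipping an index.

At $i=I+j$ we have $N_i=(1+o(1))Y^{46}$, and (4) gives

$$S(y_j,C)=\frac{2\varphi\varepsilon_j}{N_i}-\frac{\sigma^2(i+1)^2}{N_i^2}+O\Bigl(\frac\kappa{N_i}+\frac1{N_i^2}\Bigr)=(1.3+o(1))\,b. \tag{11}$$

An anchor of $B_j$ has a larger score, which is still $o(1)$. The core gives each hook at most $0.91b$.

If $B_j$ has no owner, its hooks therefore join $C$, and $C$ becomes its owner with $U=R_{\le i-1}$. If $B_j$ has an owner, Section 4.5 shows that the hooks remain there.

There are $k-1$ non-core clusters and the runner is not an owner. So some ray has no owner, and the runner becomes an owner no later than at $i=I+1$.

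### 4.5 Case of an owner

Let $H$ be the total height of $J$, and put $\nu=|J|+|Z|$. Since $J$ contains a hook, $H\ge0.9+b(|J|-1)$. As $|U|\lesssim Y^{46}$, both $\langle e_j,\mu\rangle$ and $\langle E,\mu\rangle$ are at least $b$.

Inner products within $J$ are positive, and the cross terms between $J$, $U$ and $Z$ total $o(\nu)$. Hence

$$|\Sigma|^2\ge z^2+(1-o(1))\nu. \tag{12}$$

In particular $G\gtrsim Y^{-24}$.

A non-tail point outside $B_j\cup Z$ has $\langle x,\Sigma\rangle\lesssim\kappa$ and is rejected. For a hook of another ray $B_l$, this uses $\langle f_l,\Sigma\rangle\le\varepsilon_l-\varphi/(k-1)<0$.

**The tail part shrinks.** If $G\ge1/4$, then (R) rejects the whole tail, because the relevant inner products are at most $o(1)$. By (12), this includes the case $U=\emptyset$.

Otherwise $U=R_{\le i}$ and $\nu\le N_i$. So $|C|\lesssim Y^{46}$ and $\kappa H\lesssim Y^{-12}$. For $x\in R_l$ we obtain

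$$\langle x,\Sigma\rangle=\sigma(i+1)\langle x,e_0\rangle+o(1/g_l).$$

For $l\le i$ the scores thus decrease with $l$, with gaps $\gtrsim Y^{-81}$. The best competing scores are $\tilde O(1/M)$, so the blocks that stay form an initial union.

For $l\ge i$, (5) gives $2N_i\langle x,\Sigma\rangle\le z^2+\frac14+o(1)$. The term $\frac14$ covers $i=T$, where $z=\frac12$. Together with (12), this yields

$$|C|^2S(x,C)\le\tfrac14+o(1)-(1-o(1))\nu\le-\tfrac12 .$$

Since $|C|^2\ll M$, these blocks are rejected. Thus $U$ strictly shrinks, and it keeps the cap unless it becomes empty.

**If $|B_j|\le2$, all of $B_j$ chooses $C$.** By the Cauchy–Schwarz inequality,

$$G(C)\le G(J\cup Z)+G(U)=G(J\cup Z)+o(1).$$

Here $G(J\cup Z)\le G(J)+o(1)$. For $J=\{2y_j\}$, $\{y_j,1.5y_j\}$ and $\{1.5y_j\}$, every $x\in B_j$ has $|C|S(x,C)$ at least $8-4$, $5-3.125$ and $3-2.25$ respectively, up to $o(1)$. This beats the core. If a runner exists, then $U=\emptyset$ and $|C|\le3$, so it beats the runner too.

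**If $|B_j|\ge3$, the head chooses $C$.** We have

$$|\Sigma_{J\cup Z}|^2=(1+o(1))\nu+H^2-\sum_{x\in J}\langle x,e_j\rangle^2. \tag{13}$$

The last sum is at least $0.81$, and $\nu\ge H/0.9$. Every head point therefore satisfies

$$|C|S(x,C)\ge1.8H-1-\frac{H^2-0.81}{\nu}-o(1)\ge0.9H+\frac{0.729}H-1-o(1)\ge\frac H2 .$$

If $H\ge4b|C|$, the score is at least $2b$.

Otherwise $|C|>Y^{79}$, so $J$ contains the head, $H\ge0.9Y$ and $H/\nu\le8b$. The first inequality then gives a score of at least $1.7H/|C|\ge1.7b$.

In both cases the score exceeds that of the core and the value in (11).

### 4.6 Combining the cases

No cluster becomes empty, the bulk's body stays in the core, and no non-core cluster acquires a new stray. Owners persist, and a new owner arises only for a ray without one.

An idle dock can receive the cap's body only if no cluster is busy, or if the busy owner loses all of $U$. We then designate that dock active. So at most one cluster is busy.

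Points of one block that share a cluster have equal scores, and ties cannot separate them. A fan body chooses between its current cluster and the core. For a tail point, all clusters that do not reject it, with at most one exception, contain a fan body or the bulk's body. Section 2.3 excludes ties in both situations.

The next clustering is therefore admissible. ∎

## 5 Proof of Lemma 3

Section 4 shows that provisional owners and busy clusters change at every step. A self-reproducing clustering has none, so the cap's body lies in the core. By (8), any dock would attract it. Hence there are no docks, and each ray has an owner with $U=\emptyset$.

By Section 4.5, each owner contains its head, or its whole ray if $|B_j|\le2$. It remains to exclude two cases.

### 5.1 Case: the core contains a ray point

Let $x$ be the first point of $B_j$ lying in the core. Let $i>h$ be its index, put $t=t_i$, and let $C$ be the owner of $B_j$. Write $\mu_j=\langle e_j,\mu_C\rangle$.

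The cluster $C$ contains all earlier points except at most $k$ strays, and later points have height at most $t$. By (2),

$$b\le\mu_j\le(4/3+o(1))\,t .$$

Also $|\mu|^2\le\mu_j^2+2/|C|$. Since $tH\ge(i-k-1)t^2\gtrsim h$, we have $1/|C|=o(t\mu_j)$. Therefore

$$S(x,C)\ge\mu_j\bigl((2-o(1))t-\mu_j\bigr).$$

This bound is concave in $\mu_j$. Its values at the two endpoints are $2tb-b^2-o(tb)$ and $(8/9-o(1))t^2$.

Since $\beta_j\le b/2$ and $t\ge b$, the core gives at most

$$tb-b^2/4+o(b^2)\le(3/4+o(1))t^2 .$$

This is smaller than both endpoint values. So $x$ leaves the core, a contradiction.

The core thus contains no ray point, and $\beta=0$.

### 5.2 Case: an owner has $Z\ne\emptyset$

Let $Z=\{x\}$. We claim that $G\ge2.2$.

* If $|B_j|=1$, then $G=5/2+o(1)$.
* If $|B_j|=2$, then $G=7.25/3+o(1)$.
* If $3\le w=|B_j|\le h$, then (13) gives $G=1+o(1)+0.81\,w(w-1)/(w+1)\ge2.215-o(1)$.
* If $w>h$, then $J$ contains at least $w-k$ points, each of height at least $0.9(h/w)^{1/4}$. So $G\gtrsim h$.

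On the other hand, $\langle x,\Sigma\rangle\le1+o(1)$. Hence $S(x,C)\le-0.05|\mu|^2\le-0.05b^2$. The core gives $x$ the score $O(Y^{-400})$, because $\beta=0$. So $x$ leaves $C$, a contradiction.

Each owner therefore equals its ray, and the core equals $A$. The clustering is $\Gamma$. ∎
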